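# The largest safe step size constant for a memory gradient method without line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Narushima (2006) combined the memory gradient method of Narushima and Yabe with the Sun–Zhang step size, which contains a constant δ and a matrix $Q_k$. We study the two implementations in that paper, with their original parameters and $Q_0=I$, for any fixed memory length and any dimension $n\ge2$. Call δ safe if the method converges from every starting point for every strongly convex function with Lipschitz gradient and condition number at most κ. As $\kappa\to\infty$, the supremum of the safe values is $(27/2+o(1))\kappa^{-2}$ for the memoryless BFGS matrix and $\exp(-\Theta(\kappa^{1/3}))$ for the full BFGS matrix. In the second case, no safe δ gives an iteration bound polynomial in κ. If the steepest descent direction is used instead, every $\delta\le4/(27\kappa)$ is safe for both matrices.

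*AMS Mathematics Subject Classification.* 90C30, 90C25, 65K05.

*Key words and phrases.* Memory gradient method, Sun–Zhang step size, BFGS update, global convergence, lower bound.

## §1. Introduction

This paper deals with the problem
$$\text{minimize}\quad f(x),\qquad x\in\mathbf R^n,\tag{1.1}$$
and with iterations $x_{k+1}=x_k+\alpha_kd_k$ that evaluate only the gradients $g_k=\nabla f(x_k)$. As a substitute for line search, Sun and Zhang [11] introduced
$$\alpha_k=-\delta\,\frac{g_k^Td_k}{d_k^TQ_kd_k},\tag{1.2}$$
where $\delta>0$ and $Q_k$ is positive definite.

Narushima [9] applied (1.2) to the memory gradient directions of Narushima and Yabe [10]. He proved global convergence for $\delta<\nu_{\min}/L$, where $L$ is a Lipschitz constant of the gradient and the eigenvalues of all $Q_k$ lie in $[\nu_{\min},\nu_{\max}]$. He tested a memoryless BFGS matrix (method M1) and the full BFGS matrix (method M2), and found M1 more robust. The choice of δ and the rate of convergence were left for further study.

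For conjugate gradient methods, Labat and Idier [5] enlarged the range of δ by using majorizing quadratic models. Formula (1.2) with δ = 1 and a memoryless BFGS matrix also occurs as the *approximately optimal stepsize*; see Liu, Liu and Dong [7] and Liu [6], who treat quadratic functions. The closest negative result known to us is the four-cycle of Burdakov, Dai and Huang [1] for the Barzilai–Borwein method in one variable, which corresponds to δ = 1. The BFGS counterexamples in [3, 8] concern line search methods. These results do not tell how small δ has to be in M1 or M2.

Let $\delta_1(\kappa)$ and $\delta_2(\kappa)$ be the suprema of the values of δ for which M1 and M2, respectively, converge globally on all strongly convex functions with Lipschitz gradient and condition number at most κ. For fixed memory length and $n\ge2$, we prove
$$\delta_1(\kappa)=\Big(\frac{27}{2}+o(1)\Big)\kappa^{-2},\qquad \delta_2(\kappa)=\exp\big(-\Theta(\kappa^{1/3})\big)\qquad(\kappa\to\infty).\tag{1.3}$$
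The function class contains all positive multiples of its members, while $Q_0=I$ is fixed as in [9]. Our examples use this freedom of scale. We make no corresponding claim for quadratic functions alone or for a matrix $Q_0$ adapted to $L$.

The exponent 1/3 arises as follows. While the gradient is nearly constant, the memory gradient direction can turn by about $k^{-3/2}$ at its $k$-th step. A turn much larger than $\kappa^{-1/2}$ allows the BFGS update to reduce a curvature estimate by a constant factor. About $\kappa^{1/3}$ such reductions can therefore accumulate.

Section 2 describes the methods and their directions. Section 3 gives sufficient conditions on δ, and Section 4 constructs divergent sequences. Section 5 derives (1.3) and lower bounds on the number of iterations.

## §2. The memory gradient method and its directions

Fix the memory length $m\ge1$. Put $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $I_k=\{j:\max(0,k-m)\le j<k\}$. With the parameters of [9, Section 5], the direction for $k\ge1$ is
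$$d_k=-\gamma_kg_k+\frac1{|I_k|}\sum_{j\in I_k}\frac{\gamma_k\|g_k\|^2}{\|g_k\|\|d_j\|+g_k^Td_j+n}\,d_j,\qquad \gamma_k=\frac{s_{k-1}^Ty_{k-1}}{\|y_{k-1}\|^2}.\tag{2.1}$$
The matrices are
$$Q_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k},\qquad
B_k=\begin{cases}(s_k^Ty_k/\|s_k\|^2)\,I&\text{(M1)},\\ Q_k&\text{(M2)}.\end{cases}\tag{2.2}$$
The modification of $y_k$ in [9] is inactive for strongly convex functions.

**Algorithm 2.1.**

*Step 0.* Choose $x_0$ and δ. Put $Q_0=I$, $\gamma_0=1$ and $k=0$.

*Step 1.* If $g_k=0$, terminate. Otherwise take $d_0=-g_0$ if $k=0$, and use (2.1) if $k\ge1$.

*Step 2.* Put $x_{k+1}=x_k+\alpha_kd_k$ with (1.2).

*Step 3.* Form $Q_{k+1}$ by (2.2), increase $k$ by one and return to Step 1.

**Definition 2.2.** Let $\mathcal F_{\mu,L}$ be the class of μ-strongly convex functions on $\mathbf R^n$ with $L$-Lipschitz gradient. We call δ *safe for κ* if, for all $\mu>0$, $f\in\mathcal F_{\mu,\kappa\mu}$ and $x_0$, the algorithm terminates or satisfies $\liminf_k\|g_k\|=0$.

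Throughout, $\kappa=L/\mu$. The letters $C,c$ denote positive constants that depend only on $m$ and may change from line to line. In convergence proofs we assume that the algorithm does not terminate, and $x^*$ denotes the minimizer. We write
$$e_k=-\frac{g_k}{\|g_k\|},\quad u_k=\frac{d_k}{\|d_k\|},\quad \theta_k=\angle(u_k,e_k),\quad \varphi_k=\angle(u_{k-1},u_k),\quad q_k=u_k^TQ_ku_k.$$
Then (2.1) becomes
$$d_k=\frac{\gamma_k\|g_k\|}{|I_k|}\sum_{j\in I_k}\Big(e_k+\frac{u_j}{1-e_k^Tu_j+\tau_{kj}}\Big),\qquad \tau_{kj}=\frac n{\|g_k\|\|d_j\|}.\tag{2.3}$$

**Lemma 2.3.** *Let $e,u_1,\dots,u_r$ be unit vectors, $1\le r\le m$. Let $\sigma_j>0$ satisfy $\sigma_j\ge1-e^Tu_j$, and put $v=\sum_j(e+u_j/\sigma_j)$.*

(a) *We have $e^Tv\ge1/2$ and $\tan\angle(v,e)\le\max_j\sin\angle(u_j,e)$.*

(b) *Let $v'$ be formed in the same way from $e',\sigma_j'$ and the same $u_j$. If $\|e-e'\|\le\zeta$ and $|\sigma_j-\sigma_j'|\le\zeta(1+\sigma_j)$ for all $j$, then $\angle(v,v')\le C\zeta^{1/3}$.*

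*Proof.* The number $1+e^Tu_j/\sigma_j$ is at least $1/\sigma_j$ and at least $1-1/\sigma_j$. Hence $e^Tv\ge\max\{1/2,\sum_j1/\sigma_j\}$. The component of $v$ orthogonal to $e$ has norm at most $\sum_j\sin\angle(u_j,e)/\sigma_j$. This proves (a). Since $\sin^2\angle(u_j,e)\le2\sigma_j$, it also gives
$$\tan\angle(v,e)\le m\sqrt{2\min_j\sigma_j}.$$

For (b), we may assume that ζ is small. If $\min\sigma_j\le\zeta^{2/3}$, then $\min\sigma_j'\le3\zeta^{2/3}$, and both $v$ and $v'$ are within angle $C\zeta^{1/3}$ of $e$. Otherwise $|\sigma_j'/\sigma_j-1|\le2\zeta^{1/3}$ for all $j$, and
$$\|v-v'\|\le m\zeta+C\zeta^{1/3}\sum_j1/\sigma_j\le C\zeta^{1/3}\|v\|.\qquad\square$$

Part (a) contains the bound $\theta_k\le\pi/4$ of [9]. It yields more when the gradient changes slowly.

**Lemma 2.4.** *If $\angle(e_k,e_{k+1})\le\zeta$ for $K\le k<K+N$, then*
$$\tan\theta_{K+k}\le C\big((k+1)^{-1/2}+\zeta^{1/3}\big)\qquad(0\le k\le N).$$

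*Proof.* We may assume $8m\zeta\le1$. Put $t_i=\max\{(1+i/4)^{-1/2},\,2(m\zeta)^{1/3}\}$. It suffices to show $\tan\theta_{K+k}\le t_i$ for $im\le k\le N$. This is true for $i=0$. If it is true for $i$ and $k\ge(i+1)m$, Lemma 2.3(a) gives
$$\tan\theta_{K+k}\le\frac{t_i}{\sqrt{1+t_i^2}}+m\zeta\le t_i-\frac{t_i^3}4+\frac{t_i^3}8\le t_{i+1}.$$
The last inequality uses $(t-t^3/8)^{-2}\ge t^{-2}+1/4$. □

Put $w_k=y_k/\|s_k\|$ and $a_k=u_k^Tw_k$. For $f\in\mathcal F_{\mu,L}$, the standard inequality $(y_k-\mu s_k)^T(y_k-Ls_k)\le0$ gives
$$\|w_k\|^2\le(L+\mu)a_k-L\mu\le La_k,\qquad \mu\le a_k\le L.\tag{2.4}$$
From (1.2), the secant equation $Q_{k+1}u_k=w_k$ and the Cauchy–Schwarz inequality,
$$s_k=\frac{\delta\|g_k\|\cos\theta_k}{q_k}\,u_k,\qquad q_{k+1}\ge\frac{(u_{k+1}^Tw_k)^2}{a_k}.\tag{2.5}$$
The following lemma is the usual descent argument, as in [11].

**Lemma 2.5.** *Let $f\in\mathcal F_{\mu,L}$. If $q_k\ge\nu>\delta L/2$ for all large $k$, then $x_k\to x^*$.*

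*Proof.* For large $k$, Lipschitz continuity and $\theta_k\le\pi/4$ give
$$f(x_k)-f(x_{k+1})\ge\frac\delta{2q_k}\Big(1-\frac{\delta L}{2\nu}\Big)\|g_k\|^2.$$
By (2.2) and (2.4), $q_k\le1+2kL$, so $\sum1/q_k=\infty$. Since $\|g_k\|^2\ge2\mu(f(x_k)-f(x^*))$, the conclusion follows. □

For comparison, we first consider the method without past directions.

**Proposition 2.6.** *If (2.1) is replaced by $d_k=-g_k$, every $\delta\le4/(27\kappa)$ is safe for both matrices in (2.2).*

*Proof.* Put $r_k=\alpha_k\|w_k\|^2/a_k\le\delta L/q_k$. Since $g_{k+1}=\|g_k\|(-u_k+\alpha_kw_k)$,
$$\frac{\|g_{k+1}\|^2}{\|g_k\|^2}=1-\frac{a_k^2}{\|w_k\|^2}\,r_k(2-r_k),\qquad g_{k+1}^Tw_k=\|g_k\|a_k(r_k-1).$$
The first quantity is at most $\max\{1,(1-r_k)^2\}$. Hence (2.5) gives $q_{k+1}\ge\mu\min\{1,(1-r_k)^2\}$.

If $|1-r_k|\ge2/3$ for some $k$, then $q_{k+1}\ge4\mu/9\ge3\delta L$ and $r_{k+1}\le1/3$. These inequalities persist, and Lemma 2.5 applies. Otherwise $\|g_{k+1}\|^2\le(1-5/(9\kappa))\|g_k\|^2$ for every $k$. □

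## §3. Global convergence for small δ

For M1, an eigenvalue estimate is sufficient.

**Theorem 3.1.** *Every $\delta<27/(\kappa(2\kappa+27))$ is safe for M1.*

*Proof.* If $w_k$ is parallel to $u_k$, then $Q_{k+1}=a_kI$. Otherwise, on their span, $Q_{k+1}$ has determinant $a_k^2$ and trace $a_k+\|w_k\|^2/a_k$. Its other eigenvalues equal $a_k$. With $t=a_k/\mu\ge1$, (2.4) gives in both cases
$$\frac\mu{q_{k+1}}\le\frac1t+\frac1{t^2}+\kappa\,\frac{t-1}{t^3}\le2+\frac{4\kappa}{27}.$$
Apply Lemma 2.5 with $\nu=27\mu/(4\kappa+54)$. □

For M2, we use a determinant argument in the spirit of Byrd and Nocedal [2]. Let $\Psi_k\ge0$ be the logarithm of the determinant of the quadratic form $I+\mu Q_k^{-1}$ restricted to $u_k^\perp$.

**Lemma 3.2.** *For M2 and $f\in\mathcal F_{\mu,L}$,*
$$\Psi_{k+1}-\Psi_k\le\min\big\{2\log(1+\sqrt{2\kappa}\,\varphi_{k+1}),\ \log(2\kappa q_{k+1}/\mu)\big\}.$$

*Proof.* The inverse update is $Q_{k+1}^{-1}=V^TQ_k^{-1}V+u_ku_k^T/a_k$, where $V=I-w_ku_k^T/a_k$. Thus the forms $Q_k^{-1}$ and $Q_{k+1}^{-1}$ agree on $u_k^\perp$.

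Put $G=I+\mu Q_{k+1}^{-1}$. By Cramer's rule, its restriction to $u^\perp$ has determinant $(\det G)\,u^TG^{-1}u$ for every unit vector $u$. Therefore
$$\Psi_{k+1}-\Psi_k=\log\frac{u_{k+1}^TG^{-1}u_{k+1}}{u_k^TG^{-1}u_k}.$$
The denominator is at least
$$\frac{(u_k^Tw_k)^2}{w_k^TGw_k}=\frac{a_k^2}{\|w_k\|^2+\mu a_k}\ge\frac1{2\kappa}.$$
The first bound follows from $G^{-1}\preceq I$ and the triangle inequality for $\|G^{-1/2}\cdot\|$. The second follows from $G^{-1}\preceq Q_{k+1}/\mu$. □

To sum these bounds, we must show that the directions cannot keep oscillating when $m\ge2$.

**Lemma 3.3.** *Let $R\ge2$, $U_j\in[1/R,R]$ and $S_k=\sum_{j=k-m}^{k-1}U_j$. Suppose that vectors $z_k$ satisfy $\|z_j\|\le2$ for $0\le j<m$ and*
$$z_k=\frac1{m+S_k}\sum_{j=k-m}^{k-1}U_jz_j\qquad(k\ge m).\tag{3.1}$$
*Then $\sum_{l>k}\|z_l-z_{l-1}\|\le\|z_k\|+1/R$ for all $k\ge C\log^2R$.*

*Proof.* Put $\Delta_l=z_l-z_{l-1}$ and $D_{kl}=\sum_{j=k-m}^{l-1}U_j$. Sums without limits run over $l=k-m+1,\dots,k$. From (3.1),
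$$mz_k=-\sum D_{kl}\Delta_l,\qquad (m+S_{k+1})\Delta_{k+1}=U_{k-m}\sum\Delta_l.\tag{3.2}$$
Define the nonnegative numbers
$$E_k=\sum D_{kl}\|\Delta_l\|,\qquad F_k=E_k-m\|z_k\|,\qquad A_k=\sum\|\Delta_l\|-\Big\|\sum\Delta_l\Big\|.$$
The second identity in (3.2) gives
$$E_{k+1}=E_k-U_{k-m}\sum\|\Delta_l\|+S_{k+1}\|\Delta_{k+1}\|=E_k-U_{k-m}A_k-m\|\Delta_{k+1}\|.$$
Consequently
$$\sum_{l>k}\|\Delta_l\|\le\frac{E_k}m=\|z_k\|+\frac{F_k}m,\qquad F_{k+1}\le F_k-U_{k-m}A_k.$$
Since $D_{kl}\le S_k$, the first identity in (3.2) gives
$$S_k\Big\|\sum\Delta_l\Big\|\le m\|z_k\|+\sum(S_k-D_{kl})\|\Delta_l\|,$$
that is, $F_k\le S_kA_k$. Hence $F_{k+1}\le(1-U_{k-m}/S_k)F_k$.

If $U_j/S_{j+m}<1/(2m)$, one of the next $m-1$ weights exceeds $2U_j$. Such doubling can occur at most $2\log_2R$ times in succession. Thus every $C\log R$ consecutive indices include one at which $F_k$ is multiplied by at most $1-1/(2m)$. As $F_m\le4m^2R$, we obtain $F_k\le1/R$ for $k\ge C\log^2R$. □

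**Theorem 3.4.** *There are constants $C_1,\kappa_1$, depending only on $m$, such that for $\kappa\ge\kappa_1$ every $\delta\le\exp(-C_1\kappa^{1/3})$ is safe for M2.*

*Proof.* We may assume that κ is large and $\delta\le\kappa^{-15}/4$. Call step $k$ *long* if $q_k<\delta L\kappa^{14}$. By Lemma 2.5, it suffices to exclude infinitely many long steps. Take two successive long steps and renumber them as $-1$ and $N$. We shall prove
$$\sum_{k=0}^{N-1}\log(1+\sqrt{2\kappa}\,\varphi_k)\le C\kappa^{1/3}.\tag{3.3}$$
We may assume $N>m$.

For $0\le k<N$, (2.5) gives $\|y_k\|\le\kappa^{-14}\|g_k\|$. Moreover, $q_N<\mu/4$ and $u_N^Tw_{N-1}\ge a_{N-1}(1-\sqrt\kappa\,\varphi_N)$. From (2.5) and Lemma 2.4,
$$\frac1{2\sqrt\kappa}<\varphi_N\le\theta_{N-1}+\theta_N+2\kappa^{-14}\le C(N^{-1/2}+\kappa^{-4}).$$
Thus $N\le C\kappa$. With $R=\kappa^{12}$, it follows that $\|g_k-g_0\|\le\|g_0\|/R$ for $0\le k\le N$.

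Put $e=e_0$ and $z_k=u_k/(e^Tu_k)-e$. Lemmas 2.3 and 2.4 give $\|z_k\|\le\min\{2,C(k+1)^{-1/2}\}$ for $0\le k\le N$. Define
$$\sigma_j'=1-e^Tu_j+\frac n{\|g_0\|\|d_j\|}+\frac1R,\qquad \beta_j=\max\Big\{\frac1{\sigma_j'},\frac1R\Big\},\qquad U_j=\beta_j\,e^Tu_j.$$
Then $U_j\in[1/(2R),R]$.

For $m\le k\le N$, apply Lemma 2.3(b) to (2.3) with $\zeta=3/R$. Replacing $1/\sigma_j'$ by $\beta_j$ changes the sum by at most $m/R$. Hence $u_k$ is within angle $C\kappa^{-4}$ of
$$\sum_{j=k-m}^{k-1}(e+\beta_ju_j)=(m+S_k)e+\sum_{j=k-m}^{k-1}U_jz_j.$$
So $z_k$ satisfies (3.1) with an error of at most $C\kappa^{-4}$.

The coefficients in (3.1) are positive and have sum less than one. Therefore $z_k$ differs by at most $C\kappa^{-3}$ from the exact solution with the same first $m$ terms. We have $\varphi_k\le\|z_k-z_{k-1}\|$, so Lemma 3.3, with $U_j=1$ for $j>N$, yields
$$\sum_{K<k\le N}\varphi_k\le\|z_K\|+C\kappa^{-2}\le CK^{-1/2}\qquad(C\log^2\kappa\le K\le N).$$
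The first $C\log^2\kappa$ terms of (3.3) contribute at most $C\log^3\kappa$. Split the others into intervals $(K,2K]$ with $K=2^i$. By concavity of the logarithm, they contribute at most
$$\sum_{i\ge0}2^i\log\big(1+C\sqrt\kappa\,2^{-3i/2}\big)\le C\kappa^{1/3},$$
as is seen by splitting the sum at $2^i=\kappa^{1/3}$. This proves (3.3).

Use the first bound of Lemma 3.2 at the indices $0,\dots,N-1$ and the second at $N$. For sufficiently large $C_1$,
$$\Psi_N-\Psi_{-1}\le C\kappa^{1/3}+\log(2\kappa^{16}\delta)\le-1.$$
Infinitely many long steps would contradict $\Psi_k\ge0$. □

## §4. Construction of divergent sequences

We prescribe gradients as the algorithm runs and obtain the function afterwards by interpolation. Goujaud, Taylor and Dieuleveut [4] used interpolation in a similar way to study cycles of the heavy-ball method. The required result is due to Taylor, Hendrickx and Glineur [12, Theorem 4].

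**Lemma 4.1.** *Let $0<\mu<L$. A finite family $(x_i,g_i,f_i)$ consists of points, gradients and values of some $f\in\mathcal F_{\mu,L}$ if and only if, for all $i,j$,*
$$f_i-f_j-g_j^T(x_i-x_j)\ge\frac\mu2\|x_i-x_j\|^2+\frac{\|g_i-g_j-\mu(x_i-x_j)\|^2}{2(L-\mu)}.\tag{4.1}$$

The lemma extends to sequences: apply the Arzelà–Ascoli theorem to the gradients of interpolants of the first $k$ triples.

We work in a plane. For $n>2$, add $\mu/2$ times the sum of squares of the remaining coordinates. The iterates stay in the plane, and $n$ enters only through $\tau_{kj}$.

Let $J$ be the counterclockwise rotation by $\pi/2$. In this section, $\varphi_k$ is the signed counterclockwise angle from $u_{k-1}$ to $u_k$. Write $w_k=a_k(u_k+t_kJu_k)$. Then (2.2) has the form $Q_{k+1}=w_kw_k^T/a_k+b_k(Ju_k)(Ju_k)^T$, and hence
$$q_{k+1}=a_k(\cos\varphi_{k+1}+t_k\sin\varphi_{k+1})^2+b_k\sin^2\varphi_{k+1}.\tag{4.2}$$
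For M1, $b_k=a_k$. For M2, $b_k=\det Q_k/q_k$ and $\det Q_{k+1}=a_kb_k$, so
$$b_{k+1}=a_kb_k/q_{k+1}.\tag{4.3}$$

Fix $\varepsilon\in(0,1/3]$. We choose constants in the following order:

1. $\chi>0$, sufficiently small in terms of ε;
2. $\omega\in(0,\chi]$, with $\sin(\chi+4\omega)\le(1+\varepsilon)\sin\chi$;
3. a sufficiently small $\delta_0$ and a sufficiently large $C_0$, in terms of $m,\varepsilon,\chi,\omega$.

Put
$$L=\frac4\delta,\quad \mu=\frac L\kappa,\quad \lambda=\frac L{1+\varepsilon},\quad N=2\Big\lceil\log_2\frac{24}\delta\Big\rceil,\quad T=\frac{\sqrt{2\kappa-3}}3,$$
and assume
$$\delta\le\delta_0,\qquad \kappa\ge C_0N^3,\qquad\text{and, for M1 only,}\quad \delta\ge\frac{27(1+\varepsilon)^2}{2\kappa^2}.\tag{4.4}$$
As $\delta\to0$, we have $N\to\infty$, while any positive power of δ times any power of $N$ tends to zero.

The sequence is built in *stages*. We number the points of the current stage $x_0,\dots,x_N$, give earlier iterations negative indices, and shift the sets $I_k$ accordingly. We call $\rho=\|x_0\|$ the radius of the stage. The next stage starts at $x_{N+1}$. On entry we require:

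(E1) ρ is at least $1+\varepsilon$ times the preceding radius.

(E2) $\angle(u_{-1},x_0)\le\chi$, and $\angle(u_j,u_{-1})\le\omega$ for $j\in I_0$.

(E3) For M2, $b_{-1}\le L$.

The starting point $\bar x\ne0$ of the algorithm counts as a preliminary stage, with gradient $\lambda\bar x$ and value $\lambda\|\bar x\|^2/2$. The first step leads to $-(\delta\lambda-1)\bar x$. Since $\delta\lambda\ge3$ and the initial matrix is $I$, (E1)–(E3) hold there.

To start a stage, choose $\vartheta\in[-2\omega,2\omega]$ and let $e$ be $-u_{-1}$ rotated clockwise by ϑ. Prescribe $g_0=-\lambda\rho e$ and $f_0=\lambda\rho^2/2$. Each step $0\le k<N$ is given one of two types:
$$\text{stiff: }\ y_k=\frac L2s_k,\qquad\qquad\text{flat: }\ y_k=\frac{3\mu}2(s_k+t_kJs_k),\quad |t_k|\le T.$$
Both types satisfy (2.4). Put $g_{k+1}=g_k+y_k$ and $f_{k+1}=f_k+\frac12(g_k+g_{k+1})^Ts_k$.

Call step $k$ *short* if $q_k\ge\delta^{1/4}L$. A short step has $\|y_k\|\le L\|s_k\|\le\delta^{3/4}\|g_k\|$. If $k\le N$ and steps $0,\dots,k-1$ are short, it follows that
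$$\|g_k-g_0\|\le\delta^{1/2}\|g_0\|,\qquad\sum_{j=0}^{k-1}\|s_j\|\le\delta^{1/2}\rho,\tag{4.5}$$
$$\|g_k-\lambda x_k\|\le4\chi L\rho,\qquad\Big|f_k-\frac\lambda2\|x_k\|^2\Big|\le\chi L\rho^2.\tag{4.6}$$

We shall make steps $0,\dots,N-1$ short in every stage, so these bounds may be assumed for earlier stages. By (E1) and (4.5), the current points are at distance at least $\varepsilon\rho/2$ from all points of earlier stages. In particular, (4.6) gives $\|w_{-1}-\lambda u_{-1}\|\le16\chi L/\varepsilon$. For small χ, we therefore have $a_{-1}\le L$, and $\gamma_j\ge1/(2L)$ at all steps.

All gradients have norm at least $\lambda\|\bar x\|/2$, and $\|d_j\|\ge\gamma_j\|g_j\|/(2m)$ by Lemma 2.3(a). We take $\|\bar x\|$ so large that these bounds imply $\tau_{kj}\le\delta^{1/2}$ in every stage.

**Lemma 4.2.** *Suppose that $0\le K\le N$ and steps $0,\dots,K-1$ are short.*

(a) *We have $\angle(u_k,e)\le4\omega$ for $0\le k\le K$. If $K=N$, then $\angle(u_k,e)\le\omega/2$ for $N-m<k\le N$.*

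(b) *If $\vartheta=\pm2\omega$, then $\pm\varphi_k\ge cN^{-3/2}$ for $1\le k\le K$.*

*Proof.* The directions remembered on entry are within $3\omega$ of $-e$. By (4.5) and Lemma 2.3(a), each new angle $\angle(u_k,e)$ is at most $\pi/4+2\delta^{1/2}$, and
$$\sin\angle(u_k,e)\le\max_{j\in I_k}\sin\angle(u_j,e)+4\delta^{1/2}.$$
Induction gives the first assertion of (a), and Lemma 2.4 gives the second.

For (b), by symmetry let $\vartheta=2\omega$. Let $\xi_j$ be the clockwise angle from $e$ to $u_j$, so that $\xi_j\in[\pi-3\omega,\pi-\omega]$ for $j\in I_0$. As long as the remembered directions have $\sin\xi_j>0$, put
$$W_j=\frac1{1-\cos\xi_j},\qquad \Sigma_k=\sum_{j\in I_k}W_j,\qquad P_k=\frac1{\Sigma_k}\sum_{j\in I_k}W_j\sin\xi_j.$$
We have $1+W_j\cos\xi_j=W_j$. Comparing (2.3) with $\sum_j(e+W_ju_j)$ by Lemma 2.3(b), we obtain
$$\tan\xi_k=P_k+r_k,\qquad |r_k|\le C\delta^{1/6}.\tag{4.7}$$

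Suppose that all remembered sines are at least $\sigma\ge(3N)^{-1/2}$. Then (4.7) gives $\sin\xi_k>0$ and
$$(\sin\xi_k)^{-2}\le1+(\sigma-|r_k|)^{-2}\le2+\sigma^{-2}.$$
By induction, $(\sin\xi_k)^{-2}\le(\sin\omega)^{-2}+2(k+1)\le3N$ for $k\le K$. Hence (4.7) holds throughout, and $1/2\le W_j\le6N$.

Since $W_k(\tan\xi_k-\sin\xi_k)=\tan\xi_k$, we have for $0\le k<K$
$$\Sigma_{k+1}(\tan\xi_k-P_{k+1})=\Sigma_kr_k+\tan\xi_k-W_{k-m}(\tan\xi_k-\sin\xi_{k-m}).$$
The last term is omitted if $u_{k-m}$ does not exist.

We show inductively that $\xi_0>\xi_1>\cdots$. If $k<m$, then $W_{k-m}\le2/3$, so the subtracted term is at most $\frac23\tan\xi_k$. If $k\ge m$, the induction hypothesis gives $P_k\le\sin\xi_{k-m}$, so that term is at most $6N|r_k|$. In both cases,
$$\tan\xi_k-\tan\xi_{k+1}\ge\frac{(3N)^{-1/2}}{18mN}-CN\delta^{1/6}\ge cN^{-3/2}.$$
As $\varphi_{k+1}=\xi_k-\xi_{k+1}$ and both angles lie in $(0,4\omega]$, this proves (b). □

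For large $C_0$, Lemma 4.2(b) and (4.4) give, for the same indices,
$$\pm T\sin\varphi_k\ge2\qquad\text{when }\vartheta=\pm2\omega.\tag{4.8}$$

**Lemma 4.3.** *The angle ϑ and the steps can be chosen so that:*

(a) *$\delta^{1/4}L\le q_k\le4L$ for $0\le k<N$;*

(b) *no two flat steps are adjacent, and $q_k\ge L/3$ at each flat step;*

(c) *the next stage satisfies* (E1)–(E3).

*Proof.* For every ϑ, the direction $u_0$ is within $6\omega$ of $-u_{-1}$. We also have $b_{-1}\le L$, $\lambda\ge3L/4$ and $\|w_{-1}-\lambda u_{-1}\|\le16\chi L/\varepsilon$. For small χ, (4.2) gives $L/2\le q_0\le2L$. We first arrange (a), (b) and
$$q_N\le\frac{\delta L}{2(1+\varepsilon)^2}.\tag{4.9}$$

*Method M1.* Make steps $0,\dots,N-2$ stiff, and make step $N-1$ flat with $t_{N-1}=-T$. Then $q_k=L/2$ for $1\le k<N$, so (a) and (b) hold for every ϑ.

The quantity $\cos\varphi_N-T\sin\varphi_N$ is continuous in ϑ. By (4.8), it has opposite signs at $\vartheta=\pm2\omega$. Choose a zero. Then (4.2) gives
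$$q_N=\frac{3\mu}{2(1+T^2)}=\frac{27\mu}{4\kappa+12},$$
and (4.9) follows from (4.4).

*Method M2.* Take $\vartheta=2\omega$. Make the even steps stiff and the odd steps flat, with $t_k=T$ for odd $k\le N-3$. By (4.3), $b_0\le2L$.

Suppose that $k\le N-2$ and steps $0,\dots,k$ are short. Lemma 4.2 then applies to $\varphi_{k+1}$. If $k$ is even, (4.2) and (4.3) give
$$q_{k+1}\ge L/3,\qquad b_{k+1}\le\tfrac32b_k.$$
If $k$ is odd, they give, with (4.8),
$$q_{k+1}\ge a_kT^2\sin^2\varphi_{k+1}\ge\max\{4a_k,\ cLN^{-3}\},\qquad b_{k+1}\le\tfrac14b_k.$$
In both cases step $k+1$ is short. By induction, $b_k\le3L\,2^{-\lfloor k/2\rfloor}$ for $0\le k<N$. Since $q_{k+1}\le L+b_k$, (a) and (b) follow. Moreover, $b_{N-1}\le\delta L/4$.

It remains to choose $t=t_{N-1}$. The continuous function $t\mapsto\cos\varphi_N+t\sin\varphi_N$ is positive at $0$ and negative at $-T$. At a zero,
$$q_N=b_{N-1}\sin^2\varphi_N\le\frac{\delta L}4,\qquad b_N=\frac{a_{N-1}}{\sin^2\varphi_N}=a_{N-1}(1+t^2)\le L.$$
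This proves (4.9) and (E3).

*The next stage.* For both methods, (2.5), (4.5), (4.9) and Lemma 4.2(a) give
$$u_N^Tx_{N+1}\ge\|s_N\|-\|x_N\|\ge\big[2(1+\varepsilon)(1-\delta^{1/2})\cos\omega-1-\delta^{1/2}\big]\rho\ge(1+\varepsilon)\rho.$$
This is (E1).

We have $\angle(u_N,-x_0)\le\chi+3\omega$. Thus the component of $x_{N+1}$ orthogonal to $u_N$ has norm at most
$$\rho\sin(\chi+3\omega)+\delta^{1/2}\rho\le(1+\varepsilon)\rho\sin\chi.$$
Hence $\angle(u_N,x_{N+1})\le\chi$. Lemma 4.2(a) gives the rest of (E2). □

**Theorem 4.4.** *Let $n\ge2$ and $0<\varepsilon\le1/3$. There are $\delta_0,C_0>0$, depending only on $m$ and ε, with the following property. For each of M1 and M2, if (4.4) holds, there exist $f\in\mathcal F_{\mu,L}$ and a starting point for which $\|x_k\|\to\infty$.*

*Proof.* Repeated use of Lemma 4.3 gives infinitely many stages with geometrically increasing radii. It remains to check (4.1).

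First take points in different stages. Let $X$ be their difference and ρ the larger radius, so that $\|X\|\ge\varepsilon\rho/2$. For the data of $\lambda\|x\|^2/2$, the left side of (4.1) exceeds the right side by
$$\frac{(\lambda-\mu)(L-\lambda)}{2(L-\mu)}\|X\|^2\ge\frac{\varepsilon L}8\|X\|^2.$$
By (4.6), our data change this difference by at most an absolute constant times $\chi\varepsilon^{-2}L\|X\|^2$. Thus (4.1) holds for small χ.

Next take indices $i<j$ in one stage. For the two orders of this pair, the left side of (4.1) equals
$$\frac12\sum_py_p^Ts_p+\sum_{p<r}y_p^Ts_r\qquad\text{or}\qquad\frac12\sum_py_p^Ts_p+\sum_{p>r}y_p^Ts_r,\tag{4.10}$$
where $i\le p,r<j$. If $j=i+1$, then (4.1) is equivalent to the first inequality in (2.4).

Let $j\ge i+2$, and let $S$ be the total length of the stiff steps in this range. By (2.5), (4.5) and Lemmas 4.2 and 4.3, a flat step is at most 13 times as long as any stiff step. There are at most twice as many flat steps as stiff ones, so their total length is at most $26S$.

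If $p$ is stiff, Lemma 4.2(a) gives $y_p^Ts_r\ge\frac25L\|s_p\|\|s_r\|$. If $p$ is flat, then $\|y_p\|\le2L\kappa^{-1/2}\|s_p\|$. Hence both expressions in (4.10) are at least $(1/5-C\kappa^{-1/2})LS^2$.

On the other hand, $\|x_j-x_i\|\le27S$ and $\|g_j-g_i\|\le(1/2+C\kappa^{-1/2})LS$. The right side of (4.1) is therefore at most $(1/8+C\kappa^{-1/2})LS^2$. This proves (4.1) for large $C_0$.

Lemma 4.1 now supplies $f$. The algorithm uses only the gradients at its iterates, so on this function it generates the constructed sequence. □

## §5. Choice of the constant δ

Values $\delta\ge\delta_0$ are excluded by examples in one variable. The four-cycle below extends the one in [1], which is the case δ = 1.

**Lemma 5.1.** *For every $\delta_0>0$ there is $\kappa_0$ such that, for $\kappa\ge\kappa_0$, no $\delta\ge\delta_0$ is safe for M1 or M2.*

*Proof.* For $f(x)=\|x\|^2/2$, both methods give
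$$x_k=(1-\delta)^kx_0.\tag{5.1}$$
This excludes $\delta\ge2$. On a line, both methods reduce for $k\ge1$ to
$$x_{k+1}=x_k-\delta g_k\frac{x_k-x_{k-1}}{g_k-g_{k-1}}.$$

For $\delta_0\le\delta\le6/5$, let $r\in(1/2,1)$ solve $r^2+\delta^2r=1$, and put $p=(1+r-\delta)/(1+r+\delta)$. Substitution shows that the pairs
$$(x,g)=(1,1),\ (p,r),\ (-1,-1),\ (-p,-r)$$
form a cycle.

For $6/5\le\delta\le2$, put $r=h/(\delta+h)$ and $t=\delta(1+h)-1$. The pairs
$$(x,g)=(1+h,1),\ (h,r),\ (0,-t)$$
form a cycle if $(1+h)(1+r/t)=\delta h$. The left side is the larger at $h=1$ and the smaller at $h=30$, so a solution $h\in[1,30]$ exists.

In each case, let $f'$ be the piecewise linear interpolant, continued with its end slopes. By compactness, its slopes lie between positive constants depending only on $\delta_0$. Scale $f$ so that the secant slope between the last and first listed pairs is one. The algorithm with $Q_0=I$ then follows the cycle from the first listed point. Further coordinates are added as in Section 4. □

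**Theorem 5.2.** *Let $n\ge2$ and fix $m\ge1$. The suprema $\delta_1(\kappa)$ and $\delta_2(\kappa)$ of the safe values for M1 and M2 satisfy*
$$\lim_{\kappa\to\infty}\kappa^2\delta_1(\kappa)=\frac{27}2$$
*and, for all sufficiently large κ,*
$$\exp(-C\kappa^{1/3})\le\delta_2(\kappa)\le\exp(-c\kappa^{1/3}).$$

*Proof.* Theorems 3.1 and 3.4 give the lower bounds. For the upper bounds, Lemma 5.1 allows us to assume $\delta\le\delta_0$.

For M1, fix $\varepsilon\in(0,1/3]$ and let $\delta\ge27(1+\varepsilon)^2/(2\kappa^2)$. Then $N\le C\log\kappa$, so (4.4) holds for large κ. By Theorem 4.4, δ is not safe. Now let $\varepsilon\to0$.

For M2, take $\varepsilon=1/3$. We have $N\le C\log(1/\delta)$. If $c$ is small enough, (4.4) therefore holds whenever $\exp(-c\kappa^{1/3})\le\delta\le\delta_0$, and Theorem 4.4 applies. □

In particular, take for $\nu_{\min}$ the bound $27\mu/(4\kappa+54)$ on the updated matrices of M1. Then the condition $\delta<\nu_{\min}/L$ of [9] can be relaxed by the factor two, and asymptotically by no larger factor.

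**Corollary 5.3.** *Let $n\ge2$, fix $m$, and let δ be safe for a sufficiently large κ. For $f(x)=\|x\|^2/2$, $x_0\ne0$ and $0<\eta<1$, the number of iterations needed to reach $\|x_k\|\le\eta\|x_0\|$ is at least*
$$\Big(\frac2{27}-o(1)\Big)\kappa^2\log\frac1\eta\quad\text{for M1},\qquad \frac12\exp(c\kappa^{1/3})\log\frac1\eta\quad\text{for M2}.$$

*Proof.* Combine (5.1) with Theorem 5.2. □

## §6. Conclusion

For strongly convex functions of arbitrary scale and $Q_0=I$, we have determined the safe threshold of M1 asymptotically, and the logarithm of the threshold of M2 up to constant factors. The gap between them agrees with the greater robustness of M1 reported in [9], although our examples are worst cases in exact arithmetic. Proposition 2.6 shows that the small thresholds depend on the use of past directions.

The threshold of M1 also depends on its scaling. With $B_k=(\|y_k\|^2/s_k^Ty_k)I$, the smallest eigenvalue of $Q_{k+1}$ is at least $a_k/2$, as computed in [6]. The proof of Lemma 2.5 then shows that every $\delta<1/\kappa$ is safe. We have not determined the thresholds for quadratic functions alone, or how the constants for M2 depend on $m$.
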